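# Root-n Inference by Extrapolating Omitted Variable Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

When both nuisance regressions have sparse approximation rate $s^{-\xi}$ with $\xi\le 1/2$, a high dimensional regression slope cannot be estimated at the root-n rate. We show that this barrier comes from irregular decay of the coefficients, and we determine how far it moves when the decay follows power laws. With finitely many unknown powers, root-n inference is possible for every $\xi>0$. With an arbitrary unknown mixture of powers, the minimax exponent is $\min\{1/2,\sqrt{2\xi/(2\xi+1)}\}$. The threshold is then $\xi=1/6$, and the familiar nuisance rate $n^{-1/4}$ is replaced by $n^{-1/8}$. We also give one confidence interval that is valid over all positive mixtures, has nearly minimax length, and matches the oracle interval at every finite mixture.

## 1 Introduction

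With many controls, some confounders are too weak to be selected but together bias an estimated slope by more than its standard error. Bradic, Chernozhukov, Newey and Zhu (2019), henceforth BCNZ, found when this happens. Suppose the outcome and treatment regressions can be approximated by $s$ controls of unknown identity with errors $s^{-\xi_1}$ and $s^{-\xi_2}$. Then root-n consistency requires

$$\max\{\xi_1,\xi_2\}>1/2. \tag{1.1}$$

For $\xi_1=\xi_2=\xi\le1/2$ their lower bound has exponent $2\xi/(2\xi+1)$. They also show that no confidence interval can adapt to easier cases.

Approximate sparsity is usually motivated by coefficients that decay like a power of their rank, but it keeps only an upper bound on the decay. The least favorable coefficients look very different from a power law. They form a single block of equal entries hidden just below the detection threshold. If coefficients do follow power laws, the controls that can be detected carry information about those that cannot. This paper determines what that information is worth.

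| Decay of the coefficients | Minimax exponent | Root-n threshold | Lasso rate at the threshold |
|---|---|---|---|
| Upper bound only, or smoothly modulated power | $\min\{\frac12,\frac{2\xi}{2\xi+1}\}$ | $\xi=1/2$ | $n^{-1/4}$ |
| Arbitrary mixture of powers | $\min\{\frac12,\sqrt{\frac{2\xi}{2\xi+1}}\}$ | $\xi=1/6$ | $n^{-1/8}$ |
| Finitely many powers | $\frac12$ | every $\xi>0$ | any power of $n$ |

An exponent $e$ means that the rate $n^{-e+\delta}$ is attainable and $n^{-e-\delta}$ is not, for every $\delta>0$. The powers, their weights and the identity of the controls are all unknown. The last two rows reach below even the condition $\xi_1+\xi_2\ge1/2$ that BCNZ show is necessary when the order of the controls is known but only upper bounds on the decay are imposed.

Our estimators compute a debiased estimate at many selection thresholds and extrapolate to threshold zero. They allow non-Gaussian regressors and heteroskedastic errors. An arbitrary well conditioned covariance matrix may be left unknown when the coefficients are i.i.d. and symmetric and $p\ge n^2$. For positive mixtures the data can also certify that the extrapolation is accurate, which gives an adaptive confidence interval.

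Conditions like (1.1) appear in Cai and Guo (2017), Javanmard and Montanari (2018) and Liu, Wang and Wang (2023). Gu et al. (2026) and Gu (2026) improve the product rate of Chernozhukov et al. (2018) for general learners, but still need one nuisance rate faster than $n^{-1/4}$. Other routes past the barrier use $p=O(n)$ with known covariance (Dicker, 2014) or independent non-Gaussian treatment noise (Mackey, Syrgkanis and Zadik, 2018). Neither applies to Gaussian data with $p\ge n^2$, which our results cover.

Removing a bias of power form is the idea of Richardson extrapolation and the generalized jackknife (Schucany, Gray and Owen, 1971). The closest precedent is in volatility estimation. Jacod and Reiss (2014) show that very active jumps rule out the root-n rate, and Jacod and Todorov (2014) restore it for stable-like jumps. Our result for finitely many powers is a regression counterpart of theirs. Reasoning from observed to unobserved effects also appears in Altonji, Elder and Taber (2005) and Park et al. (2010). Giné and Nickl (2010) use self-similarity to obtain adaptive confidence bands.

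Brown and Grabovsky (2024) study deterministic extrapolation of completely monotone functions, and Wu and Yang (2019) use Chebyshev polynomials to estimate unseen species. Both are related to our treatment of mixtures. To our knowledge the square root exponent, the threshold $1/6$ and the adaptive interval are new.

Section 2 describes the model. Section 3 gives lower bounds, Section 4 the estimators, and Section 5 their properties. Proofs are in the appendices.

## 2 A Regression Slope and Its Omitted Variable Bias

We have $n$ observations on $(Y,D,Z)$, with $Z\in\mathbb R^p$ and

$$Y=\theta D+Z'\gamma+\varepsilon,\qquad D=Z'\pi+u.$$

Let $V=(Y,D)'$, $v=(\theta u+\varepsilon,u)'$ and $x_j=(\gamma_j+\theta\pi_j,\pi_j)'$. If $x$ is the $p\times2$ matrix with rows $x_j'$, then

$$V=x'Z+v,\qquad \theta=\Omega_{12}/\Omega_{22},\qquad \Omega=E[vv'].$$

We write $|\cdot|$ for the Euclidean or Frobenius norm. The coefficients may be fixed, or drawn once before the sample. The data generating process may change with $n$, while $M\ge4$ and the other constants in the assumptions stay fixed. All limits are therefore uniform.

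**ASSUMPTION 1:** *The vectors $(Z_i,\varepsilon_i,u_i)$ are i.i.d. and independent of $x$, with $E[Z\varepsilon]=E[Zu]=0$ and $E[u\varepsilon]=0$. The sub-Gaussian norms of $\varepsilon$, $u$ and $c'Z$ for $|c|=1$ are at most $M$. The matrix $\Sigma=E[ZZ']$ has unit diagonal and eigenvalues in $[1/M,M]$. Also $|\theta|,|x_j|\le M$, $E[u^2],E[u^2\varepsilon^2]\ge1/M$ and $p\le n^M$. One of the following is known to hold:*

*(a) $\Sigma=I$ and the $x_j$ are independent, possibly nonrandom;*

*(b) $\Sigma$ is known and the $x_j$ are independent and symmetric;*

*(c) $\Sigma$ is unknown, the $x_j$ are i.i.d. and symmetric, and $p\ge n^2$.*

Case (a) contains the setting of the BCNZ lower bound. Symmetry means that $x_j$ and $-x_j$ have the same law. It places no restriction on $\gamma_j\pi_j$, so all confounders may push in the same direction.

Define

$$C(t)=\sum_j E\big[x_jx_j'1\{|x_j|\le t\}\big],\qquad B(t)=C_{12}(t)-\theta C_{22}(t)=\sum_jE\big[\gamma_j\pi_j1\{|x_j|\le t\}\big].$$

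For fixed coefficients and $\Sigma=I$, omitting the controls with $|x_j|\le t$ biases the slope by $B(t)/\{E[u^2]+C_{22}(t)\}$. For $\xi>0$ put

$$a=\frac{4\xi}{2\xi+1},\qquad \alpha=2-a,\qquad b=1+\frac a2.$$

We will often use $b-a=\alpha/2$ and $b^2-\alpha^2/4=2a$.

**ASSUMPTION 2:** $\operatorname{tr}C(t)\le Mt^a$ *for all* $t>0$.

For fixed coefficients this is equivalent, up to constants, to both $\gamma$ and $\pi$ having sparse approximation rate $s^{-\xi}$. Our procedures use $\xi$ only as a lower bound on the true indices.

The next two assumptions are alternatives. In each, the inequality is required for $n^{-1/2}\le t\le1$.

**ASSUMPTION 3 (finitely many powers):** *For fixed $K$ and $\kappa\in(0,1]$, there are $c_k\in\mathbb R$ and $s_k\ge a$ such that*
$$\Big|B(t)-\sum_{k=1}^Kc_kt^{s_k}\Big|\le Mt^{1+\kappa}.$$

**ASSUMPTION 4 (mixture of powers):** *There is a measure $\mu$ on $[a,\infty)$, with values in the symmetric $2\times2$ matrices and total variation at most $M$, such that*
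$$\Big|C(t)-\int t^s\mu(ds)\Big|\le Mt^{b}.$$

We call the mixture *positive* if $\mu$ takes positive semidefinite values. The tolerance $t^b$ is the order of the sampling fluctuation of $\sum_jx_jx_j'1\{|x_j|\le t\}$ when the coefficients are random.

Assumption 3 is weaker than (1.1). For fixed coefficients with $\xi_1>1/2$, say,
$$|B(t)|\le t\sum_j|\gamma_j|1\{|\gamma_j|\le(1+M)t\}=O(t^{4\xi_1/(2\xi_1+1)}),$$
so it holds with all $c_k=0$. The following examples allow any $\xi>0$. In each we take $p\ge n^{1/(2\xi)}$, so that $p^{-2\xi}\le t^2$ on the relevant range.

**EXAMPLE 1 (Heavy tailed coefficients).** Let $p^{1/\alpha}(\gamma_j,\pi_j)$ be i.i.d. bivariate Student variables with $\alpha$ degrees of freedom and any nonsingular scale matrix. Set a pair to zero if $|x_j|>1$. Any nonsingular bivariate Student variable $W$ with $\alpha$ degrees of freedom satisfies $E[WW'1\{|W|\le R\}]=GR^a+O(1)$ for a positive definite $G$. Hence $C(t)=Gt^a+O(p^{-2\xi})$, and Assumptions 2–4 hold with one power.

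**EXAMPLE 2 (Decay in an unknown order).** After an unknown permutation, let $\gamma_j=c_1j^{-\xi_1-1/2}$ and $\pi_j=c_2j^{-\xi_2-1/2}$ with $c_1c_2\ne0$. Each pair may be multiplied by a sign. Let $\xi=\min\{\xi_1,\xi_2\}$. For small $t$, the rank at which $|x_j|$ crosses $t$ is $t^{-\alpha}$ times an analytic function of $t^{\alpha|\xi_1-\xi_2|}$, by the implicit function theorem. Replacing sums by integrals shows that $C(t)$ is $t^a$ times such a function, up to $O(t^2)$. Only finitely many terms have exponent below 2, so Assumption 3 holds.

**EXAMPLE 3 (Many kinds of controls).** Let each kind of control have its own Pareto index $z\in[0,\alpha]$ and its own law for the direction $\omega=x_j/|x_j|$. That is, for $p^{-1/\alpha}\le\rho\le1$, let
$$p\Pr(|x_j|\in d\rho,\ x_j/|x_j|\in d\omega)=\int\rho^{-z-1}d\rho\,\Lambda(dz,d\omega),$$
with the remaining mass at zero. Here $\Lambda$ is any measure of small enough total mass. Then
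$$C(t)=\int\frac{\omega\omega'\,t^{2-z}}{2-z}\,d\Lambda+O(p^{-2\xi}),$$
which is a positive mixture.

## 3 Lower Bounds on Convergence Rates

Both lower bounds use Gaussian $(Z,\varepsilon,u)$, $\Sigma=I$ and i.i.d. symmetric coefficients, so they apply to all three cases of Assumption 1. Throughout this section $\max\{n^2,n^{1/(2\xi)}\}\le p\le n^M$.

Call two sequences of processes *indistinguishable* if the total variation distance between the laws of the sample tends to zero. If their slopes differ by $\Delta_n$, then under one of them any estimator errs by at least $\Delta_n/2$ with probability at least $1/2-o(1)$.

### 3.1 Lower Bound Under a Mixture of Powers

**THEOREM 1:** *If $\xi\le1/6$, there are two indistinguishable sequences satisfying Assumptions 1, 2 and 4, with positive mixtures, whose slopes differ by at least*
$$c\,n^{-\sqrt{2\xi/(2\xi+1)}}/(\ln n)^2,$$
*where $c>0$ depends only on $\xi$.*

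Thus no root-n consistent estimator exists for $\xi<1/6$. Both sequences are of the form in Example 3 and satisfy Assumption 4 with error at most $1/n$. The bound therefore does not come from the tolerance in that assumption.

### 3.2 Lower Bound Under Smooth Decay

Smoothness of the coefficient distribution cannot replace Assumptions 3 and 4.

**THEOREM 2:** *If $\xi\le1/2$, there are two indistinguishable sequences satisfying Assumptions 1 and 2 whose slopes differ by $n^{-2\xi/(2\xi+1)-o(1)}$. In both, the nonzero $x_j$ lie on two lines. On each line the density of $r=\ln(1/|x_j|)$ on $[0,\alpha^{-1}\ln p]$ is proportional to $e^{\alpha r}$ or to $e^{\alpha r}\{1+e^{-(r-r_n)^2}\}$, for some $r_n$.*

The factor that multiplies the power law here is analytic, with each derivative bounded uniformly in $n$. Even so, the BCNZ exponent is unchanged.

## 4 Estimation and Inference

Fix a small $\eta>0$ and let
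$$t_i=e^{-\eta i}\quad(i=0,\dots,N),\qquad N=\lfloor(1/2-\eta)\eta^{-1}\ln n\rfloor,\qquad R=\lceil1/\eta\rceil.$$
The smallest threshold $t_N$ is of order $n^{-1/2+\eta}$. Set aside $2R+3$ disjoint folds of $\lfloor n/\ln n\rfloor$ observations each. Let $E_I$ denote the average over the remaining $n-o(n)$ observations.

**Preliminary estimates.** In cases (a) and (b), a fold estimates $x$ by its average of $\Sigma^{-1}ZV'$.

In case (c), use one fold to compute the averages $\hat m_j$ of $Z_jV$ and $\hat\Sigma_{jk}$ of $Z_jZ_k$. Let $\lambda=(\ln n)^5/\sqrt n$. Put $j$ in the set $S$ if $|\hat m_j|\ge\lambda$ and no $k\ne j$ satisfies
$$|\hat m_k|\ge|\hat m_j|\quad\text{and}\quad|\hat\Sigma_{jk}||\hat m_k|\ge\lambda/2. \tag{4.1}$$
This is a version of the clumping rule used in genetics (Purcell et al., 2007). Each other fold estimates $x_j$ by its average of $Z_jV$ if $j\in S$, and by zero otherwise.

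**A path of estimates.** Let $\chi$ be smooth and nondecreasing, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Define the thresholding map $G_t(y)=y\chi(|y|/t)$ on $\mathbb R^2$. From the preliminary estimates $\hat x^0,\dots,\hat x^R$ of $R+1$ folds, form the matrix $\hat g(t)$ with rows
$$\hat g_j(t)=\sum_{l=0}^R\frac1{l!}\,\nabla^lG_t(\hat x_j^0)\big[\hat x_j^1-\hat x_j^0,\dots,\hat x_j^l-\hat x_j^0\big]. \tag{4.2}$$
This split sample Taylor expansion is nearly unbiased for $G_t(x_j)$. See Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) for such expansions.

Form $\tilde g(t)$ in the same way from $R+1$ other folds. Let $\hat\Omega(t)$ be the symmetric part of
$$E_I\big[(V-\hat g(t)'Z)(V-\tilde g(t)'Z)'\big].$$
The use of two separate fits follows Newey and Robins (2018). It remains to extrapolate $\hat\Omega(t)$ to $t=0$.

**Finitely many powers.** Let $\hat\theta_F$ be the $\vartheta$ component of a point that minimizes, to within $1/n$,
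$$\max_{N-2K\le i\le N}\Big|\hat\Omega_{12}(t_i)-\vartheta\hat\Omega_{22}(t_i)-\sum_{k=1}^Kc_kt_i^{s_k}\Big| \tag{4.3}$$
over $\vartheta,c_k\in\mathbb R$ and $s_k\ge a$.

**A mixture of powers.** With $T_N$ the Chebyshev polynomial, define $d_i$ and $w_i$ by
$$T_N\Big(\frac{z+z^{-1}+2}{2\cosh^2(\eta\alpha/4)}-1\Big)=\sum_{i=-N}^Nd_iz^i,\qquad w_i=\frac{d_it_i^{-b}}{\sum_{l=0}^Nd_lt_l^{-b}}. \tag{4.4}$$
Let $\bar\Omega=\sum_{i=0}^Nw_i\hat\Omega(t_i)$ and $\hat\theta_M=\bar\Omega_{12}/\bar\Omega_{22}$.

**Standard errors.** Let $\tilde\theta=\hat\Omega_{12}(t_N)/\hat\Omega_{22}(t_N)$, $(\hat v_1,\hat u)'=V-\hat g(t_N)'Z$ and $\hat\varepsilon=\hat v_1-\tilde\theta\hat u$. Put
$$\hat\sigma^2=E_I[\hat u^2\hat\varepsilon^2]/(E_I[\hat u^2])^2.$$

**An adaptive interval.** Let $\mathcal F$ be the convex set of symmetric matrices $O$ for which some positive $\mu$, as in Assumption 4, satisfies
$$\Big|\hat\Omega(t_i)-O-\int t_i^s\mu(ds)\Big|\le n^\eta t_i^b\qquad(i=0,\dots,N). \tag{4.5}$$
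Let $\theta_L$ and $\theta_U$ be the infimum and supremum of $O_{12}/O_{22}$ over $\mathcal F$. For a two-sided normal critical value $z^*$, report
$$CI=\big[\theta_L-z^*\hat\sigma/\sqrt n,\ \ \theta_U+z^*\hat\sigma/\sqrt n\big].$$
If $\mathcal F$ is empty or contains a matrix with $O_{22}\le0$, report $[-M,M]$.

## 5 Large Sample Properties of the Estimators

An oracle who knew $x$ could compute $\Omega^\circ=E_I[vv']$ and
$$\theta^\circ=\Omega_{12}^\circ/\Omega_{22}^\circ=\theta+E_I[u\varepsilon]/E_I[u^2].$$
By Lyapunov's theorem $\sqrt n(\theta^\circ-\theta)/\sigma\to_dN(0,1)$, where $\sigma^2=E[u^2\varepsilon^2]/(E[u^2])^2$. This is the usual variance of debiased machine learning.

Let $\nu$ be the probability measure on $[1/2,1]$ with $\nu([y,1])=(1-\chi(y))^2$. Put $\tilde C(t)=\int C(yt)\,\nu(dy)$. This averaging multiplies each power $t^s$ by a constant in $(0,1]$, so it preserves Assumptions 3 and 4 on the grid, including positivity.

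**LEMMA 3:** *Under Assumptions 1 and 2 there is a constant $c$ such that, with probability approaching one,*
$$|\hat\Omega(t_i)-\Omega^\circ-\tilde C(t_i)|\le t_i^b(\ln n)^c\qquad(i=0,\dots,N).$$
*Also $\hat\sigma/\sigma\to_p1$.*

The leading sampling error $\Omega^\circ-\Omega$ is the same at every threshold, so extrapolation does not amplify it. Without extrapolation, the lemma shows that $\tilde\theta-\theta^\circ=O_p(n^{-a(1/2-\eta)})$. With Theorem 2 this gives the first row of the table. In no row can the exponent exceed $1/2$, because each model contains the Gaussian submodel with fixed $x=0$ or a fixed law for $x$ and unknown $\Omega$.

**THEOREM 4:** *If Assumptions 1–3 hold for some $\xi>0$ and $\eta<\min\{a,\kappa\}/12$, then*
$$\hat\theta_F=\theta^\circ+o_p(n^{-1/2}),\qquad\sqrt n(\hat\theta_F-\theta)/\hat\sigma\to_dN(0,1).$$

The exponents need not be separated and their weights may vanish. So this estimator is root-n consistent under (1.1), with $\kappa$ as in Section 2, and also under power laws that decay arbitrarily slowly.

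**THEOREM 5:** *Suppose Assumptions 1, 2 and 4 hold. For every $\delta>0$ and all sufficiently small $\eta$,*
$$\hat\theta_M=\theta^\circ+O_p\big(n^{-\sqrt{2\xi/(2\xi+1)}+\delta}\big).$$
*In particular, if $\xi>1/6$ and $\eta$ is small enough, then $\sqrt n(\hat\theta_M-\theta)/\hat\sigma\to_dN(0,1)$.*

Theorems 1 and 5 give the same minimax exponent for positive and for signed mixtures. Positivity matters instead for adaptation.

**THEOREM 6:** *Suppose Assumptions 1, 2 and 4 hold with a positive mixture.*

*(i) With probability approaching one, $\theta_L\le\theta^\circ\le\theta_U$. Hence $CI$ has at least its nominal asymptotic coverage.*

*(ii) For every $\delta>0$ and all sufficiently small $\eta$, $\ \theta_U-\theta_L=O_p(n^{-\sqrt{2\xi/(2\xi+1)}+\delta})$.*

*(iii) If $\eta<a/12$ and $\mu$ is supported on at most $K$ points, for any fixed $K$, then $\theta_U-\theta_L=o_p(n^{-1/2})$.*

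The interval does not use $K$. For $\xi<1/6$ it is valid over a model in which no root-n consistent estimator exists. Yet at every finite mixture its endpoints agree with those of the oracle interval up to $o_p(n^{-1/2})$. BCNZ prove that this kind of adaptation is impossible under approximate sparsity alone.

Some limits of the results should be kept in mind. Assumptions 3 and 4 are real restrictions, and by Theorem 2 a violation confined to undetectable coefficients can go unnoticed. The case $\xi=1/6$ is settled only at the level of exponents. Unknown $\Sigma$ with arbitrarily placed coefficients is not covered.

## A Proofs for Section 3

Let $L=\frac12\ln n$, $L_1=\alpha^{-1}\ln p$ and $c_0=a\alpha/8$. The condition on $p$ gives $L_1\ge\max\{2,2/a\}L$.

Take functions $H_+$ and $H_-$ with $0\le H_\pm(r)\le e^{\alpha r}$, and put $H=H_+-H_-$. For $\varsigma=\pm1$ define a process $P_\varsigma$ as follows. The $x_j$ are i.i.d. A nonzero $x_j$ equals a uniform random sign times $e^{-r}(1,\iota)'/\sqrt2$, where $(r,\iota)\in[0,L_1]\times\{\pm1\}$ has density
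$$p^{-1}c_0\{e^{\alpha r}+H_{\iota\varsigma}(r)\}.$$
This has total mass at most $4c_0/\alpha\le1$, and the rest of the mass is at zero. Assumption 2 holds because $\operatorname{tr}C(t)\le4c_0t^a/a\le t^a$.

The matrix $C_\varsigma(n^{-1/2})$ has equal diagonal entries $c_n=o(1)$ that do not depend on $\varsigma$. Its off-diagonal entry is $\varsigma\Delta$, where
$$\Delta=\frac{c_0}2\int_L^{L_1}e^{-2r}H(r)\,dr.$$
Let $Z\sim N(0,I_p)$ and, independently, $v\sim N(0,I_2-C_\varsigma(n^{-1/2}))$. Put
$$\theta=-\varsigma\Delta/(1-c_n),\quad u=v_2,\quad\varepsilon=v_1-\theta v_2,\quad\pi_j=x_{j2},\quad\gamma_j=x_{j1}-\theta x_{j2}.$$
Assumption 1 holds for large $n$, and the two slopes differ by at least $2|\Delta|$.

**Lemma A.1.** *If $\int_0^LH(r)^2e^{-\alpha r}dr\to0$, then $P_+$ and $P_-$ are indistinguishable.*

*Proof.* Write $x=x^*+h$, where $x^*$ keeps the rows with $|x_j|>n^{-1/2}$. The two laws of a row of $x^*$ have equal mass at zero. Their chi-square divergence is at most $(2c_0/p)\int_0^LH^2e^{-\alpha r}dr=o(1/p)$. So the two laws of $x^*$ are within $o(1)$ in total variation. It suffices to show that, under each process, the sample law is within $o(1)$ of the law with coefficients $x^*$ and noise $N(0,I_2)$.

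We have $E|h|^2\le n^{-a/2}$ and
$$E|h'h-C_\varsigma(n^{-1/2})|^2\le\sum_jE|h_j|^4\le n^{-1-a/2}.$$
Thus the event $A=\{|h|^2\le1/4\}$ has probability approaching one. On $A$, replace the noise covariance by $I_2-h'h$. By Pinsker's inequality this changes the conditional sample law by $O(\sqrt n\,|h'h-C_\varsigma(n^{-1/2})|)$, whose expectation is $o(1)$.

Now condition on $x^*$. Given $h$, the vector $(V-x^{*\prime}Z,Z)$ is Gaussian, with identity diagonal blocks and off-diagonal block $h$. Let $\ell_h$ be its $n$-sample likelihood ratio against $N(0,I_{p+2})$. For a conditionally independent copy $\tilde h$, Gaussian integration as in Cai and Guo (2017) and BCNZ gives, when both matrices satisfy $A$,
$$E_0[\ell_h\ell_{\tilde h}]=\det(I_2-h'\tilde h)^{-n}\le\exp(4n|h'\tilde h|).$$

Each entry $U$ of $nh'\tilde h$ is a sum of independent symmetric terms bounded by one. Conditionally on $x^*$ we have $E|h_j|^2\le2n^{-a/2}/p$. Hence, for every fixed real $c$,
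$$1\le E[e^{cU}\mid x^*]\le\exp\{O(n^{2-a}/p)\}\to1,$$
uniformly in $x^*$. So $U\to_p0$ with bounded exponential moments of every order. It follows that $E[\exp(4n|h'\tilde h|)\mid x^*]\to1$. Therefore
$$E_0\big(E[\ell_h1_A\mid x^*]-1\big)^2\le2\Pr(A^c\mid x^*)+o(1).$$
Averaging over $x^*$ finishes the proof. $\square$

**Proof of Theorem 1.** Let $d=\alpha/2$, and let $f$ be the function in Lemma C.2. Take
$$H(r)=L^{-1}e^{dr}f(r)=\frac1{2L}\int_{-d}^de^{(d+y)r}J_0\big(L\sqrt{d^2-y^2}\big)\,dy.$$
Define $H_+$ and $H_-$ by replacing $J_0$ with its positive and negative parts. Since $|J_0|\le1$, these are positive mixtures of $e^{zr}$, $z\in[0,\alpha]$, of mass at most $d/L\le1$.

Both processes are thus of the form in Example 3. Extending the integral that defines $C(t)$ from $L_1$ to infinity changes it by at most $p^{-2\xi}\le1/n$. This gives Assumption 4 with a positive $\mu$ of total variation at most one.

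On $[0,L]$ we have $|f|\le d$. So $\int_0^LH^2e^{-\alpha r}dr\le d^2/L\to0$, and Lemma A.1 applies.

For $r>L$ we have $f>0$ and $e^{-2r}H(r)=L^{-1}e^{-br}f(r)$. Let $r^*=Lb/\sqrt{2a}>L$. Since $a\le1/2$, we have $r^*+1\le2L/a\le L_1$ for large $n$. The identity $b^2-d^2=2a$ gives
$$d\sqrt{r^{*2}-L^2}-br^*=-L\sqrt{2a}.$$
Integrating over $[r^*,r^*+1]$ yields $\Delta\ge cL^{-2}e^{-L\sqrt{2a}}=cL^{-2}n^{-\sqrt{a/2}}$. Finally, $a/2=2\xi/(2\xi+1)$. $\square$

**Proof of Theorem 2.** Take $H_-=0$ and $H_+(r)=e^{\alpha r-(r-r_n)^2}$, with $r_n=L+\sqrt{2L}$. Then $\int_0^LH^2e^{-\alpha r}dr\le Le^{(\alpha-4)L}\to0$, so Lemma A.1 applies. Also $\Delta$ is of exact order $e^{-ar_n}=n^{-a/2-o(1)}$. $\square$

## B Proofs for Section 5

Constants $c$ may change from line to line. Let $\tau=(\ln n)^2/\sqrt n$, so that $\lambda=\tau(\ln n)^3=o(t_N)$.

Assumption 2 and $|x_j|\le M$ give $E|x|^2\le c$. We may therefore restrict attention to $|x|^2\le\ln n$. Given such an $x$, the vector $V$ has sub-Gaussian norm $O(\sqrt{\ln n})$. Two facts follow for large $n$.

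First, Bernstein's inequality and $p\le n^M$ show that, with probability approaching one, every $\hat m_j$, every $\hat\Sigma_{jk}$ and every row of every preliminary estimate is within $\tau$ of its conditional mean. Second, by the Cauchy–Schwarz inequality, each preliminary estimate, viewed as a vector in $\mathbb R^{2p}$, has conditional covariance at most $\tau^2I$.

**Lemma B.1.** *In case (c), let $m_j=\sum_k\Sigma_{jk}x_k$. With probability approaching one,*
$$\{j:|x_j|\ge2\lambda\}\subset S\subset\{j:|x_j|\ge\lambda/2\},\qquad\sum_{j\in S}|m_j-x_j|^2\le1/n.$$

*Proof.* We use $E|x_k|^2\le c/p$, $\sum_k\Sigma_{jk}^2\le M^2$, and $|\Sigma_{jk}|\le1-1/M$ for $j\ne k$.

Call $k$ a *source* for $j$ if $|\Sigma_{jk}||x_k|>\tau$. By independence and Markov's inequality, some $j$ has two sources with probability at most $p\{c/(p\tau^2)\}^2\to0$.

The terms $\Sigma_{jk}x_k1\{|\Sigma_{jk}||x_k|\le\tau\}$ are independent, symmetric and bounded by $\tau$, with total variance at most $c/p$. By Bernstein's inequality their sum is at most $\tau(\ln n)^2$ for all $j$, with probability approaching one. Hence, uniformly in $j$, we have $\hat m_j=\Sigma_{jk}x_k+o(\lambda)$ if $j$ has source $k$, and $\hat m_j=o(\lambda)$ if it has none. Any source $k$ is its own source, so $\hat m_k=x_k+o(\lambda)$.

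Suppose $|\hat m_j|\ge\lambda$. Then $j$ has a source $k$ with $|\Sigma_{jk}||x_k|\ge\lambda-o(\lambda)$. If $k\ne j$, both inequalities in (4.1) hold. Thus every member of $S$ is its own source, which gives the second inclusion.

Suppose next that $|x_j|\ge2\lambda$ but $j\notin S$. Then some $k\ne j$ satisfies (4.1), and $k$ has a source $l$. We have $l\ne j$, since otherwise $|\hat m_k|<|\hat m_j|$. Also $|\Sigma_{jk}\Sigma_{kl}||x_l|\ge\lambda/4$. Since $x_j$ and $x_l$ are independent, the expected number of such triples is at most
$$\sum_{j,k,l}\frac c{p\lambda^2}\cdot\frac{c\,\Sigma_{jk}^2\Sigma_{kl}^2}{p\lambda^2}\le\frac c{p\lambda^4}\to0.$$

Finally, $m_j-x_j$ is a sum of independent centered terms and is independent of $x_j$. So
$$E\sum_j1\{|x_j|\ge\lambda/2\}|m_j-x_j|^2\le c/(p\lambda^2)=o(1/n).\qquad\square$$

**Proof of Lemma 3.** Write $\lesssim$ for an inequality that holds up to a power of $\ln n$, at all grid points $t$ simultaneously, with probability approaching one. There are $O(\ln n)$ grid points. So any conditional moment bound gives such an inequality, by Markov's inequality with failure probability $(\ln n)^{-2}$ at each point.

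*Step 1: The coefficients.* Let $h_j=x_j-G_t(x_j)$ and $A_t=\{j:|x_j|\ge t/4\}$. Then $|h_j|\le|x_j|1\{|x_j|\le t\}$ and $\sum_jE[h_jh_j']=\tilde C(t)$. Assumption 2, summed over dyadic ranges of $|x_j|$ for the second bound, gives
$$|h|^2\lesssim t^a,\qquad\#A_t\lesssim t^{a-2}.$$

The diagonal part $\sum_jh_jh_j'$ of $h'\Sigma h$ has variance at most $\sum_jE|h_j|^4\le Mt^{2+a}$. The off-diagonal part vanishes in case (a). In the other cases the $h_j$ are independent and centered, so its second moment is at most
$$2\sum_{j\ne k}\Sigma_{jk}^2E|h_j|^2E|h_k|^2\le2M^3t^{2+a}.$$
Therefore
$$|h'\Sigma h-\tilde C(t)|\lesssim t^b. \tag{B.1}$$

*Step 2: The fits.* Condition on $x$, on $S$ in case (c), and on the two folds that play the role of fold 0 in (4.2). Let $\bar x$ be the conditional mean of the other preliminary estimates. In cases (a) and (b), $\bar x=x$. In case (c), $\bar x_j=m_j1\{j\in S\}$.

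The derivatives of $G_t$ of order $l\ge1$ are bounded by $ct^{1-l}$. The map and all its derivatives vanish on $|y|\le t/2$. With Lemma B.1 this shows that $|G_t(\bar x)-G_t(x)|\le cn^{-1/2}$, where $G_t$ acts on rows. It also shows that $\hat g(t)$ is supported on $A_t$.

The conditional mean of (4.2) is the Taylor polynomial of $G_t$ at $\hat x_j^0$, evaluated at $\bar x_j$. Its remainder is at most $c\tau(\tau/t)^R$ for $j\in A_t$, and zero otherwise. Since $\eta R\ge1$ and $\#A_t\lesssim n$, the matrix of remainders has norm $\lesssim1/n$. Thus
$$\delta:=x-\hat g(t)=h+\beta-\zeta,\qquad|\beta|\le cn^{-1/2},$$
where $\beta$ is conditionally fixed and $\zeta$ is conditionally centered and supported on $A_t$.

We claim that $\zeta$ has conditional covariance at most $c\tau^2I$. In (4.2) write $\hat x_j^k-\hat x_j^0=e_j^k+(\bar x_j-\hat x_j^0)$ and expand. The $e^k$ are independent and centered, with covariance at most $\tau^2I$. So a multilinear form in $q$ distinct $e^k$ has second moment at most $\tau^{2q}$ times the sum of its squared coefficients.

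A term of order $l$ with $q\ge1$ such factors acts row by row, with coefficients at most $ct^{1-l}\tau^{l-q}\le c\tau^{1-q}$. Its inner product with any unit vector in $\mathbb R^{2p}$ therefore has variance at most $c\tau^2$. There are boundedly many terms, which proves the claim.

The same holds for $\tilde\delta=x-\tilde g(t)=h+\tilde\beta-\tilde\zeta$, with $\tilde\zeta$ conditionally independent of $\zeta$. Since $\tau\le t$, we obtain $|\delta|,|\tilde\delta|\lesssim t^{a/2}$ and
$$|\zeta'\Sigma(h+\tilde\beta)|+|(h+\beta)'\Sigma\tilde\zeta|\lesssim\tau t^{a/2}\le t^b,\qquad|\zeta'\Sigma\tilde\zeta|\lesssim\tau^2\sqrt{\#A_t}\lesssim t^b.$$
The remaining terms involving $\beta$ or $\tilde\beta$ are $\lesssim n^{-1/2}t^{a/2}\le t^b$. Hence
$$|\delta'\Sigma\tilde\delta-h'\Sigma h|\lesssim t^b. \tag{B.2}$$

*Step 3: The average.* The two residuals are $v+\delta'Z$ and $v+\tilde\delta'Z$. Given $x$ and all the small folds,
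$$E_I[(v+\delta'Z)(v+\tilde\delta'Z)']-\Omega^\circ-\delta'\Sigma\tilde\delta$$
has mean zero, because $E[Zv']=0$. Its second moment is at most $c(|\delta|^2+|\tilde\delta|^2+|\delta|^2|\tilde\delta|^2)/n$. So it is $\lesssim t^b$. With (B.1) and (B.2), this proves the expansion.

At $t=t_N$ the expansion gives $\tilde\theta-\theta\to_p0$. Also $|\delta|\to_p0$, so $E_I|\delta'Z|^4\to_p0$. Hölder's inequality and the law of large numbers then give $\hat\sigma/\sigma\to_p1$. $\square$

**Proof of Theorem 4.** At the last $2K+1$ grid points $t_i$ is of order $n^{-1/2+\eta}$. By the choice of $\eta$, both $t_i^b(\ln n)^c$ and $t_i^{1+\kappa}$ are $o(n^{-1/2})$. Also $\Omega_{12}^\circ=\theta^\circ\Omega_{22}^\circ$ and $(\theta^\circ-\theta)\tilde C_{22}(t_i)=o_p(n^{-1/2})$. Lemma 3 and Assumption 3 therefore give constants $c_k'$ with
$$\hat\Omega_{12}(t_i)-\theta^\circ\hat\Omega_{22}(t_i)=\sum_{k=1}^Kc_k't_i^{s_k}+o_p(n^{-1/2}).$$

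So the attained value of (4.3) is $o_p(n^{-1/2})$. Subtracting the two fits gives
$$(\hat\theta_F-\theta^\circ)\hat\Omega_{22}(t_i)+\sum_{k=1}^{2K}c_k''q_k^i=o_p(n^{-1/2}),\qquad N-2K\le i\le N,$$
for some $c_k''$ and some $0<q_k\le\bar q:=e^{-\eta a}<1$.

Combine these equations using the coefficients of the polynomial $\prod_{k=1}^{2K}(q-q_k)/(1-q_k)$. The coefficients sum to one, have absolute sum at most $\{2/(1-\bar q)\}^{2K}$, and annihilate each sequence $q_k^i$. Since $\hat\Omega_{22}(t_i)=E[u^2]+o_p(1)$, we get
$$(\hat\theta_F-\theta^\circ)\{E[u^2]+o_p(1)\}=o_p(n^{-1/2}).\qquad\square$$

**Proof of Theorem 5.** Let $\tilde\mu(ds)=\{\int y^s\nu(dy)\}\mu(ds)$. Lemma 3 and Assumption 4 give, with probability approaching one,
$$\Big|\hat\Omega(t_i)-\Omega^\circ-\int t_i^s\tilde\mu(ds)\Big|\le t_i^b(\ln n)^c\qquad(i=0,\dots,N). \tag{B.3}$$
Apply the weights $w_i$ and Lemma C.1. This gives $|\bar\Omega-\Omega^\circ|\le\{M+(\ln n)^c\}\epsilon_n$, where $\epsilon_n$ is the bound in that lemma. The result follows because $\Omega^\circ$ is bounded and $\Omega_{22}^\circ$ is bounded away from zero, in probability. $\square$

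**Proof of Theorem 6.** The measure $\tilde\mu$ is positive, so (B.3) shows that $\Omega^\circ\in\mathcal F$ with probability approaching one.

For any $O\in\mathcal F$, subtract the constraints (4.5) for $O$ and $\Omega^\circ$ and apply the weights $w_i$. Lemma C.1 gives
$$|O-\Omega^\circ|\le2(M+n^\eta)\epsilon_n.$$
For small $\eta$ this tends to zero, so $O_{22}$ is bounded away from zero on $\mathcal F$. This proves (ii). Part (i) follows from $\Omega^\circ\in\mathcal F$ and the limit law of $\theta^\circ$. The fallback interval always covers $\theta$.

For (iii) we use the classical fact that a positive measure with few atoms is determined by few moments (Karlin and Studden, 1966). Let $s_1,\dots,s_K\ge a$ include the atoms of $\mu$. Put $q_k=e^{-\eta s_k}$, $\bar q=e^{-\eta a}$ and
$$Q_1(q)=\prod_{k=1}^K(q-q_k)^2,\qquad Q_2(q)=(\bar q-q)Q_1(q).$$
Both polynomials have bounded coefficients, vanish at every $q_k$, and are nonnegative on $[0,\bar q]$. Moreover
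$$Q_1(1)\ge(1-\bar q)^{2K},\qquad Q_2(1)\le-(1-\bar q)^{2K+1}.$$

Take $O\in\mathcal F$ with its positive measure $\mu_O$, and a unit vector $e\in\mathbb R^2$. Since $\eta<a/12$, we have $n^\eta t_i^b=o(n^{-1/2})$ at the last $2K+2$ grid points. At those points, uniformly in $O$ and $e$,
$$e'(O-\Omega^\circ)e+\int t_i^s\,e'\mu_O(ds)e-\int t_i^s\,e'\tilde\mu(ds)e=o(n^{-1/2}).$$

Combine these equations using the coefficients of $Q\in\{Q_1,Q_2\}$. This turns $t_i^s$ into $q^{N-2K-1}Q(q)$, with $q=e^{-\eta s}$. The integral against $\tilde\mu$ vanishes and the integral against $\mu_O$ is nonnegative. Therefore
$$Q(1)\,e'(O-\Omega^\circ)e\le o(n^{-1/2}).$$
Since $Q_1(1)$ and $Q_2(1)$ have opposite signs, $\sup_{O\in\mathcal F}|O-\Omega^\circ|=o_p(n^{-1/2})$. $\square$

## C Some General Lemmas

**Lemma C.1.** *The weights in (4.4) sum to one. Let*
$$\epsilon_n=\max\Big\{\sup_{s\ge a}\Big|\sum_{i=0}^Nw_it_i^s\Big|,\ \sum_{i=0}^N|w_i|t_i^b\Big\}.$$
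*For every $\delta>0$ and all sufficiently small $\eta$, $\ \epsilon_n=O(n^{-\sqrt{a/2}+\delta})$.*

*Proof.* Let $T(z)$ be the left side of (4.4), and let $P(z)=\sum_{i=0}^Nd_iz^i$. The argument of $T_N$ lies in $[-1,1]$ when $|z|=1$ and when $1\le z\le e^{\eta\alpha/2}$.

The first fact gives $|d_i|\le1$. Hence $|P|\le N+1$ on $[0,1]$ and $|P-T|\le N$ on $[1,\infty)$. With the second fact, $|P|\le N+1$ on $[0,e^{\eta\alpha/2}]$.

Define $g>0$ by $\cosh(g/2)=\cosh(\eta b/2)/\cosh(\eta\alpha/4)$. Then $T(e^{\eta b})=\cosh(Ng)$, so $P(e^{\eta b})\ge\cosh(Ng)-N$. Now
$$\sum_iw_it_i^s=\frac{P(e^{\eta(b-s)})}{P(e^{\eta b})},\qquad\sum_i|w_i|t_i^b\le\frac{N+1}{P(e^{\eta b})},$$
and $b-s\le\alpha/2$ for $s\ge a$. Thus
$$\epsilon_n=O(Ne^{-Ng})=O\big(n^{-(1/2-\eta)g/\eta}\ln n\big).$$
As $\eta\to0$, we have $g/\eta\to\sqrt{b^2-\alpha^2/4}=\sqrt{2a}$. $\square$

**Lemma C.2.** *For $d,L>0$ and real $r$, with $J_0$ the Bessel function,*
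$$f(r):=\frac{\sinh(d\sqrt{r^2-L^2})}{\sqrt{r^2-L^2}}=\frac12\int_{-d}^de^{yr}J_0\big(L\sqrt{d^2-y^2}\big)\,dy.$$
*Moreover $|f(r)|\le d$ for $|r|\le L$.*

*Proof.* This identity is classical. The average of $e^{d\,k\cdot\omega}$ over the unit sphere in $\mathbb R^3$ is $\sinh(d\sqrt{k\cdot k})/(d\sqrt{k\cdot k})$. Both sides are entire in $k$, so we may take $k=(iL,0,r)$. Integrating first over the azimuthal angle gives the formula. For $|r|\le L$, $f(r)=\sin(dy)/y$ with $y=\sqrt{L^2-r^2}$. $\square$
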